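\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\Sib}{\mathrm{Sib}}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GG}{\mathbb{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cum}{cum}

\title{Causal Discovery with Bows and Feedback:\\ The Exact Order of Moments Required}
\author{Claude}
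\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which causal graphs can be learned from finitely many moments of a linear structural equation model under arbitrary, possibly nonlinear, confounding. Wang and Drton showed that a bow-free acyclic path diagram is generically determined by moments of order at most three. We remove both restrictions on the graph. Among graphs with any directed cycles and at most $b$ bows pointing to each node, moments of order at most $K\ge3$ generically determine the graph up to distributional equivalence if and only if $\binom K2\ge 2b+3$. For acyclic graphs the condition is $\binom K2\ge 2b+2$, and the graph and all direct effects are recovered exactly within the class where no bow joins nodes with nested bidirected neighborhoods. Third moments suffice for almost all mixed graphs, however many bows and cycles they have. When the number of parents per node is bounded, we also give a polynomial-time procedure that uses moments of bounded order.
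\end{abstract}

\section{Introduction}
We ask how much of a causal graph is determined by low-order moments of observational data when hidden variables may act in an arbitrary way. \citet{wang} proved that generic second and third moments determine the graph of a linear model, provided there is no feedback and no direct effect is confounded. Our main result dispenses with both conditions and finds the exact order of moments that is then needed. Feedback alone requires no additional moments, while $b$ confounded effects per variable require an order of about $2\sqrt b$.

\subsection{Linear structural equation models and graphs}
Let $G=(V,E_\to,E_\leftrightarrow)$ be a mixed graph on $V=\{1,\dots,p\}$ without self-loops. Directed cycles of any length, including two, are allowed. We write $\pa(v)=\{u:u\to v\}$ for the parents and $\sib(v)=\{u:u\leftrightarrow v\}$ for the siblings of $v$. We put $\Sib(v)=\sib(v)\cup\{v\}$ and $\ns(v)=V\setminus\Sib(v)$, and $\Sib(C)=\bigcup_{v\in C}\Sib(v)$ for $C\subseteq V$. A \emph{bow} pointing to $v$ is an edge $u\to v$ with $u\in\sib(v)$. An acyclic graph without bows is a \emph{bow-free acyclic path diagram} (BAP). The \emph{bow degree} of $G$ is
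\[
b(G)=\max\{|\pa(v)\cap\sib(v)| : \ns(v)\ne\emptyset\},\qquad \max\emptyset=0 .
\]
A bow $u\to v$ is \emph{nested} if one of $\Sib(u)$ and $\Sib(v)$ contains the other.

Let $\R^{E_\to}$ be the space of $p\times p$ matrices $B$ with $B_{vu}=0$ unless $u\to v$, and let $\cB_G$ be the subset on which $\Lambda=I-B$ is invertible. The rows of $\Lambda$ are denoted $\lambda_v$. In the structural equation model (SEM) given by $G$, we observe
\begin{equation}\label{eq:sem}
Y=BY+\varepsilon,\qquad\text{that is,}\qquad Y=\Lambda^{-1}\varepsilon,\qquad B\in\cB_G .
\end{equation}
Two sets of nodes are \emph{separated} if they are disjoint and no bidirected edge joins them. We assume that $\varepsilon$ is \emph{Markov} for $G$, meaning that $\varepsilon_A$ and $\varepsilon_C$ are independent whenever $A$ and $C$ are separated. This is the connected set Markov property, which \citet{tde} also use to formalize general confounding. The form of the remaining dependence is unrestricted.

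\subsection{Previous work}
With independent non-Gaussian errors, a directed acyclic graph is identified exactly \citep{shimizu}, and a directed graph is identified up to reversal of disjoint cycles \citep{lacerda,disjoint}. \citet{disjoint} recover graphs whose cycles do not intersect from second and third moments.

Much of the work on hidden variables takes them to be independent sources that act linearly, so that overcomplete independent component analysis applies \citep{hoyer}. In that setting, \citet{schkoda} and \citet{cai} learn acyclic graphs with bows from cumulants, \citet{dai} characterize and learn equivalence classes with cycles, and \citet{boush} study identification of effects in a known cyclic graph. These results do not cover nonlinear confounding. \citet{xu} recover acyclic graphs with bows by using data from several domains.

For general confounding and a single distribution, the closest result on discovery is the theorem of \citet{wang}. Their BANG procedure recovers a BAP from generic moments of order at most $K$, for any $K\ge3$. Applied to an acyclic graph with bows, it returns a different, bow-free graph. \citet{liu} add the recovery of multidirected edges, again for bow-free acyclic graphs. \citet{tde} allow bows but take the graph as known. They characterize the direct effects that the full distribution identifies in an acyclic graph, and they give partial results for cycles. Zero patterns in cumulants of dependent sources are studied by \citet{mesters} and, for patterns given by a graph, by \citet{garrote}. We know of no earlier result that determines the order of moments needed to discover a graph with bows or cycles under general confounding.

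\subsection{Contribution}
Call two graphs equivalent if they generate the same distributions for generic direct effects (Definition~\ref{def:equiv}). Let $K\ge3$ and $p\ge b+2$. Theorems~\ref{thm:main} and~\ref{thm:lower} show that generic moments of order at most $K$ determine a graph of bow degree at most $b$, up to equivalence within that class, if and only if
\[
\binom K2\ge 2b+3\quad\text{(cycles allowed)},\qquad\qquad \binom K2\ge 2b+2\quad\text{(acyclic graphs)}.
\]
The least sufficient orders are as follows.
\begin{center}
\begin{tabular}{l|cccccccc}
bow degree $b$&0&1&2&3&4&5&6&7\\\hline
acyclic&3&4&4&5&5&6&6&7\\
cycles allowed&3&4&5&5&6&6&6&7
\end{tabular}
\end{center}
Among acyclic graphs without nested bows, the same order is necessary and sufficient to recover the exact graph and all direct effects (necessity is shown for $p\ge b+3$). The identifiability result of \citet{wang} is the upper left entry of the table. We further show that order three suffices for almost all mixed graphs (Corollary~\ref{cor:random}), and that recovery takes polynomial time when the number of parents is bounded (Theorem~\ref{thm:poly}).

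The threshold reflects a count. Two independent errors give $\binom K2$ moment equations, and up to $2b+2$ coefficients can be adjusted to satisfy them. This count is not a proof of sufficiency, because different pairs share both coefficients and error moments, and because the graph is unknown. Our proof sets the covariance matrix aside. We first show that the cumulants of order at least three determine the direct effects infinitesimally, apart from unavoidable symmetries. A tangent space argument then uses the covariance matrix to exclude all inequivalent graphs.

Some ingredients are borrowed. The role of inclusions among the sets $\Sib(v)$ was found by \citet{tde} for a fixed graph, and Section~\ref{sec:equiv} adapts it to pairs of graphs. Comparing models through their dimensions and full-dimensional overlaps is familiar from Gaussian SEMs \citep{amendola,ghassami,khorasani}. The principle that local identifiability with room to spare yields uniqueness is known from tensor decomposition \citep{casarotti}.

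\subsection{Preliminaries}
Fix $K\ge3$. For a centered random vector $Z$ with finite moments of order $K$, the \emph{cumulant polynomial}
\[
\kappa_Z(t)=\sum_{k=2}^K \frac{1}{k!}\cum_k(t^TZ),\qquad t=(t_v)_{v\in V},
\]
carries the same information as the moments up to order $K$. Matrices act on polynomials by $(M\cdot f)(t)=f(M^Tt)$, so that $\kappa_{MZ}=M\cdot\kappa_Z$. A monomial is \emph{connected} if its variables induce a connected subgraph of $(V,E_\leftrightarrow)$. Let $\cL_G$ be the span of the connected monomials of degrees $2,\dots,K$.

\begin{lemma}\label{lem:open}
The cumulant polynomials of Markov vectors lie in $\cL_G$ and include a nonempty open subset of $\cL_G$.
\end{lemma}

We therefore take $(B,f)\in\cB_G\times\cL_G$, with $f=\kappa_\varepsilon$, as the parameters. A statement holds \emph{generically} if it holds outside a proper algebraic subset, which is a Lebesgue null set. Define
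\[
\phi_G(B,f)=\Lambda^{-1}\cdot f,\qquad \cM_G=\phi_G(\cB_G\times\cL_G),
\]
so that $\kappa_Y=\phi_G(B,f)$. Let $X_G$ be the real Zariski closure of $\cM_G$ and $d_G=\dim X_G$. We use three standard facts \citep{bcr}.
\begin{itemize}
\item[(R1)] The Zariski closure of the image of a rational map on a real vector space is irreducible, and its dimension is the maximal rank of the Jacobian. Its proper algebraic subsets have smaller dimension. Outside one such subset, it is a smooth manifold of full dimension.
\item[(R2)] A nonempty semialgebraic set $Z$ has the same dimension as its Zariski closure, and its Euclidean closure satisfies $\dim(\overline Z\setminus Z)<\dim Z$. If a rational map has Jacobian rank less than $r$ throughout $Z$, then the image of $Z$ has dimension less than $r$.
\item[(R3)] Let $Z$ be semialgebraic with $\dim Z<r$. Suppose linear maps $T_z$ on a vector space $L$ depend polynomially on $z\in Z$ and all have rank at least $r$. Then a generic $f\in L$ lies in none of their kernels. Indeed, $\{(z,f):T_zf=0\}$ has dimension at most $\dim Z+\dim L-r<\dim L$.
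\end{itemize}
Proofs omitted from the main text are in the appendix.

\section{Equivalent graphs}\label{sec:equiv}
We first describe the ambiguity that no number of moments can remove. Let $\cP(G,B)$ be the set of laws of $\Lambda^{-1}\varepsilon$ as $\varepsilon$ ranges over the Markov vectors for $G$. Primes refer to a second graph $G'$ on $V$.

\begin{definition}\label{def:equiv}
Matrices $B\in\cB_G$ and $B'\in\cB_{G'}$ are \emph{partners} if $\cP(G,B)=\cP(G',B')$. The graphs are \emph{equivalent}, written $G\equiv G'$, if a generic $B\in\cB_G$ has a partner in $\cB_{G'}$ and a generic $B'\in\cB_{G'}$ has a partner in $\cB_G$.
\end{definition}

\subsection{Transformations of the errors}
Write $s\preceq v$ if $\Sib(s)\subseteq\Sib(v)$, and let
\[
\cA_G=\{N\in\R^{p\times p}: N_{vs}=0\text{ unless }s\preceq v\}.
\]
Since $\preceq$ is reflexive and transitive, $\cA_G$ is a matrix algebra containing $I$, so it contains the inverses of its invertible elements. If $s\preceq u$, $r\preceq v$ and $r\in\Sib(s)$, then $r\in\Sib(u)$ and hence $u\in\Sib(r)\subseteq\Sib(v)$. Separated sets thus stay separated when each is enlarged by all nodes below it. It follows that every invertible $N\in\cA_G$ maps Markov vectors to Markov vectors, and Lemma~\ref{lem:open} gives
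\begin{equation}\label{eq:stab}
N\cdot\cL_G=\cL_G .
\end{equation}

\begin{lemma}\label{lem:sep}
Let $m,n$ be nonzero row vectors and $2\le k\le K$. The coefficient of $x^{k-1}y$ in $f(xm^T+yn^T)$ vanishes for all $f\in\cL_G$ if and only if the supports of $m$ and $n$ are separated.
\end{lemma}

\begin{lemma}\label{lem:partner}
For $B\in\cB_G$, $B'\in\cB_{G'}$ and $M=\Lambda'\Lambda^{-1}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $B$ and $B'$ are partners.
\item[(ii)] $M\cdot\cL_G=\cL_{G'}$.
\item[(iii)] $M$ maps the quadratic forms in $\cL_G$ onto the quadratic forms in $\cL_{G'}$.
\item[(iv)] There is an isomorphism $\pi$ from $(V,E'_\leftrightarrow)$ to $(V,E_\leftrightarrow)$ such that $M_{vs}=0$ unless $s\preceq\pi(v)$ in $G$.
\end{enumerate}
Moreover, if all $B$ in a nonempty open subset of $\cB_G$ have a partner in $\cB_{G'}$, then so does a generic $B$.
\end{lemma}

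\subsection{Graphs without nested bows}
A \emph{twin class} is a maximal set $Q$ of nodes with the same set $\Sib(v)$. Let $Q^-$ consist of the nodes $s\notin Q$ with $s\preceq v$ for $v\in Q$. A \emph{labeling} of a $p\times p$ matrix $\tilde\Lambda$ is a partition $(C_Q)$ of $V$, indexed by the twin classes, such that $\tilde\Lambda_{Q,C_Q}$ is square and invertible and $\tilde\Lambda_{Q^-,C_Q}=0$ for each $Q$. The next lemma extends the unique row permutation argument of \citet{shimizu}.

\begin{lemma}\label{lem:label}
Let $G$ be acyclic without nested bows, and let $\tilde\Lambda=N\Lambda$ with $N\in\cA_G$ invertible. Then $C_Q=Q$ is the only labeling of $\tilde\Lambda$. Moreover, $\lambda_v$ is row $v$ of $(\tilde\Lambda_{D,D})^{-1}\tilde\Lambda_{D,V}$, where $D=\{s:s\preceq v\}$.
\end{lemma}

\begin{corollary}\label{cor:exact}
Suppose $G$ is acyclic and neither $G$ nor $G'$ has a nested bow. If $B$ and $B'$ are partners, then $B=B'$ and $E_\leftrightarrow=E'_\leftrightarrow$. If $G\equiv G'$, then $G=G'$.
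\end{corollary}

\begin{example}
Nested bows can prevent exact recovery. The graph $1\to2\to3$ with $2\leftrightarrow3$ is equivalent to the BAP $2\leftarrow1\to3$ with $2\leftrightarrow3$, as one sees on replacing $\varepsilon_3$ by $\varepsilon_3+B_{32}\varepsilon_2$.

In contrast, consider the graph that \citet{wang} use to illustrate the effect of a bow on BANG. Its edges are
\[
1\to3,\quad 2\to4,\quad 3\to5,\quad 4\to5,\quad 3\to6,\quad 5\to6,\qquad 1\leftrightarrow5,\quad 3\leftrightarrow5,\quad 3\leftrightarrow4 .
\]
BANG omits $3\to5$ and $4\to5$ and reports $2\to5$ and $4\leftrightarrow5$ instead. The only bow is not nested, since $\Sib(3)=\{3,4,5\}$ and $\Sib(5)=\{1,3,5\}$. Theorem~\ref{thm:main} will show that moments up to order four recover this graph and its six direct effects, among all acyclic graphs of bow degree at most two without nested bows.
\end{example}

\section{Rigid graphs}\label{sec:rigid}
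We now isolate a rank condition under which moments separate inequivalent graphs, and we verify it from the edges of the graph.

\subsection{Setup}
For a matrix $A$, let
\[
\partial_Af=\frac{d}{d\tau}\Big|_{\tau=0}(I+\tau A)\cdot f=\sum_{v,s\in V}A_{vs}\,t_v\,\frac{\partial f}{\partial t_s}.
\]
By \eqref{eq:stab}, $\partial_A\cL_G\subseteq\cL_G$ for $A\in\cA_G$. The differential of $\phi_G$ at $(B,f)$ satisfies
\begin{equation}\label{eq:diff}
\Lambda\cdot d\phi_G(\dot B,\dot f)=\dot f+\partial_Af,\qquad A=\dot B\Lambda^{-1},
\end{equation}
for $\dot B\in\R^{E_\to}$ and $\dot f\in\cL_G$. Write $f_{\ge3}$ for $f$ without its quadratic part, and define two linear maps on $\R^{E_\to}$:
\[
\alpha_B(\dot B)=\dot B\Lambda^{-1}\bmod\cA_G,\qquad\quad
\gamma_{B,f}(\dot B)=\partial_{\dot B\Lambda^{-1}}f_{\ge3}\bmod\cL_G .
\]
Let $\rho_G=\max_B\rank\alpha_B$. Since $\ker\alpha_B\subseteq\ker\gamma_{B,f}$, we always have $\rank\gamma_{B,f}\le\rank\alpha_B\le\rho_G$.

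\begin{definition}
A parameter $(B,f)$ is \emph{regular} if $\rank\gamma_{B,f}=\rho_G$. The graph $G$ is \emph{$K$-rigid} if it has a regular parameter.
\end{definition}

At a regular parameter the two kernels agree. In words, a first-order change of $B$ that the cumulants of orders $3,\dots,K$ cannot detect comes from a symmetry in $\cA_G$.

\begin{lemma}\label{lem:regular}
If $G$ is $K$-rigid, then $d_G=\dim\cL_G+\rho_G$, and $d\phi_G$ has rank $d_G$ at every regular parameter. Furthermore, there is a set $X_G^\circ\subseteq X_G$, the complement of a proper algebraic subset, that consists of smooth points all of whose preimages under $\phi_G$ are regular.
\end{lemma}
\begin{proof}
By \eqref{eq:diff}, the rank of $d\phi_G$ lies between $\dim\cL_G+\rank\gamma_{B,f}$ and $\dim\cL_G+\rank\alpha_B$. This and (R1) give the first sentence. Let $\psi=(\phi_G)_{\ge3}$. Again by \eqref{eq:diff}, the rank of $d\psi$ is a constant plus $\rank\gamma_{B,f}$, so it is maximal exactly at the regular parameters. By (R1) and (R2), some polynomial $h$ vanishes on the image under $\psi$ of the nonregular parameters, but not on the whole image of $\psi$. Let $X_G^\circ$ consist of the smooth points $\kappa$ of $X_G$ with $h(\kappa_{\ge3})\ne0$. Its complement is a proper algebraic subset because $X_G$ is irreducible.
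\end{proof}

The next lemma turns this infinitesimal property of single graphs into a global statement about two graphs.

\begin{lemma}\label{lem:tangent}
Let $G$ and $G'$ be $K$-rigid with $X_G=X_{G'}$. If $\kappa=\phi_G(B,f)=\phi_{G'}(B',f')$ lies in $X_G^\circ\cap X_{G'}^\circ$, then $B$ and $B'$ are partners, and $G\equiv G'$.
\end{lemma}
\begin{proof}
Put $X=X_G$ and $M=\Lambda'\Lambda^{-1}$. By Lemma~\ref{lem:regular}, both parameters are regular and both differentials map onto the tangent space of $X$ at $\kappa$. Let $g\in\cL_G$ be a quadratic form. The vector $\Lambda^{-1}\cdot g=d\phi_G(0,g)$ is tangent to $X$, so it equals $d\phi_{G'}(\dot B,\dot f)$ for some $\dot B\in\R^{E'_\to}$ and $\dot f\in\cL_{G'}$. By \eqref{eq:diff},
\[
M\cdot g=\dot f+\partial_Af',\qquad A=\dot B(\Lambda')^{-1}.
\]
The left side is quadratic, so the terms of degree at least three give $\gamma_{B',f'}(\dot B)=0$. Regularity yields $A\in\cA_{G'}$. Hence $\partial_Af'\in\cL_{G'}$, and so $M\cdot g\in\cL_{G'}$. The same argument with the graphs exchanged applies to $M^{-1}$. Thus condition (iii) of Lemma~\ref{lem:partner} holds, and $B$ and $B'$ are partners.

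Since $\phi_{G'}$ is a submersion into $X$ at $(B',f')$, the set $\cM_{G'}$ contains a neighborhood $O\subseteq X_G^\circ\cap X_{G'}^\circ$ of $\kappa$ in $X$. For all $\tilde B$ near $B$ we have $\phi_G(\tilde B,f)\in O$, so $\tilde B$ has a partner by the first paragraph. By Lemma~\ref{lem:partner}, a generic element of $\cB_G$ has a partner. Symmetry gives $G\equiv G'$.
\end{proof}

\subsection{Certifying rigidity}
The following lemma is the combinatorial core of the article. In its proof, each perturbed row of $B$ selects a pair of nonsiblings on which the perturbation is visible. Pairs selected by both of their endpoints need the most equations, but they form a matching, which keeps their equations independent.

\begin{lemma}\label{lem:bows}
A graph $G$ is $K$-rigid if $\binom K2\ge2b(G)+3$. An acyclic graph $G$ is $K$-rigid if $\binom K2\ge2b(G)+2$.
\end{lemma}

When the sets $\Sib(v)$ differ substantially, equations that involve three errors allow many more bows at low order.

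\begin{lemma}\label{lem:third}
Suppose that for all $v$ and all $s\in\sib(v)$ with $s\not\preceq v$, at least $|\pa(v)\cap\sib(v)|$ bidirected edges have both endpoints in $\Sib(s)\setminus\Sib(v)$. Then $G$ is $K$-rigid for every $K\ge3$.
\end{lemma}

\section{Graph estimation algorithm}\label{sec:algo}
The complete bidirected graph fits every distribution, so a discovery procedure has to prefer smaller models. We measure size by the dimension in Lemma~\ref{lem:regular}.

\begin{algo}[Minimum dimension search]\label{alg:main}
The input is $\kappa_Y$ and a collection $\GG$ of $K$-rigid graphs on $V$.
\begin{enumerate}
\item For each $G'\in\GG$, let $\mathcal F(G')=\{B'\in\cB_{G'}:(I-B')\cdot\kappa_Y\in\cL_{G'}\}$.
\item Among the graphs with $\mathcal F(G')\ne\emptyset$, return those that minimize $\dim\cL_{G'}+\rho_{G'}$, each with its set $\mathcal F(G')$.
\end{enumerate}
\end{algo}

The condition $\mathcal F(G')\neq\emptyset$ says that $\kappa_Y\in\cM_{G'}$. It can be decided by real quantifier elimination.

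\subsection{Graph identification}
\begin{theorem}\label{thm:main}
Let $K\ge3$, and let $\GG$ be any collection of $K$-rigid graphs on $V$. In particular, $\GG$ may be any collection of
\begin{enumerate}
\item[(a)] mixed graphs of bow degree at most $b$, where $\binom K2\ge2b+3$, or
\item[(b)] acyclic mixed graphs of bow degree at most $b$, where $\binom K2\ge2b+2$.
\end{enumerate}
Let $Y$ follow \eqref{eq:sem} for some $G\in\GG$, with generic $B$ and generic error moments up to order $K$. Then Algorithm~\ref{alg:main} returns exactly the graphs $G'\in\GG$ with $G'\equiv G$, and $\mathcal F(G')$ is exactly the set of partners of $B$ in $\cB_{G'}$. If $G$ is acyclic and no graph in $\GG$ has a nested bow, then the output is the single graph $G$ with the single matrix $B$.
\end{theorem}
\begin{proof}
The graphs in (a) and (b) are $K$-rigid by Lemma~\ref{lem:bows}. A generic parameter is mapped by $\phi_G$ outside any given proper algebraic subset of $X_G$. As $\GG$ is finite, we may assume for every $G'\in\GG$ that
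\begin{enumerate}
\item $\kappa_Y\notin X_{G'}$ if $X_G\not\subseteq X_{G'}$;
\item $\kappa_Y\in X_{G'}^\circ$ if $X_G=X_{G'}$;
\item $B$ has a partner in $\cB_{G'}$ if $G'\equiv G$.
\end{enumerate}
If $\mathcal F(G')\ne\emptyset$, the first condition gives $X_G\subseteq X_{G'}$. By (R1), $d_{G'}\ge d_G$, with equality only if $X_{G'}=X_G$. Since $B\in\mathcal F(G)$, the minimum in step 2 is $d_G$. For any returned $G'$ and any $B'\in\mathcal F(G')$, the second condition and Lemma~\ref{lem:tangent} then show that $G'\equiv G$ and that $B'$ is a partner of $B$.

Conversely, let $G'\equiv G$. By Lemma~\ref{lem:partner}(ii), each of $\phi_G$ and $\phi_{G'}$ maps generic parameters into the image of the other, so $X_G=X_{G'}$ and $d_{G'}=d_G$. The same lemma shows that every partner of $B$ lies in $\mathcal F(G')$, and a partner exists by the third condition. Hence $G'$ is returned. The last assertion follows from Corollary~\ref{cor:exact}.
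\end{proof}

For $b=0$ and $K=3$, the theorem identifies every bow-free graph, with arbitrary feedback, up to equivalence. A BAP is identified exactly even when cyclic bow-free graphs are admitted as competitors. In all cases, the residuals $(I-B')Y$ of a returned fit satisfy the full independence requirements of $G'$, although only moments up to order $K$ were examined.

\begin{corollary}\label{cor:random}
For all but a fraction $e^{-\Omega(p)}$ of the possible sets $E_\leftrightarrow$, the following holds for every choice of $E_\to$. The graph $G$ is $3$-rigid. If Algorithm~\ref{alg:main} is run with $K=3$ on all $3$-rigid graphs, then generically every returned matrix $I-B'$ arises from $I-B$ by permuting and rescaling rows. If $G$ is acyclic, the output is $(G,B)$ alone.
\end{corollary}
\begin{proof}
Draw $E_\leftrightarrow$ uniformly and fix $s\ne v$. The number of nodes in $V\setminus\{s,v\}$ that are siblings of $s$ but not of $v$ is binomial with parameters $p-2$ and $1/4$. It is at least $p/5$ with probability $1-e^{-\Omega(p)}$. Given the edges at $s$ and $v$, the edges among these nodes are independent fair coins, so at least $p$ are present with probability $1-e^{-\Omega(p)}$. By a union bound, this holds for all $s\neq v$ with probability $1-e^{-\Omega(p)}$. Then Lemma~\ref{lem:third} applies, and $s\preceq v$ only if $s=v$. Theorem~\ref{thm:main} and Lemma~\ref{lem:partner}(iv) give the claim on rows. Graphs equivalent to $G$ have isomorphic bidirected parts and thus no nested bows, so Corollary~\ref{cor:exact} gives the last claim.
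\end{proof}

These row permutations are the cycle reversals that occur even without confounding \citep{lacerda,disjoint}.

Theorem~\ref{thm:main} also yields consistency. Given a sample cumulant polynomial $\hat\kappa$ and a tolerance $\eta$, replace the condition $\mathcal F(G')\ne\emptyset$ by $\mathrm{dist}(\hat\kappa,\cM_{G'})\le\eta$, in any fixed norm.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose we observe $n$ independent copies of $Y$ and that moments of order $2K$ are finite. If $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$, then for generic parameters the selected graphs are exactly $\{G'\in\GG:G'\equiv G\}$ with probability tending to one.
\end{corollary}
\begin{proof}
By (R2), a generic $\kappa_Y$ avoids $\overline{\cM_{G'}}\setminus\cM_{G'}$ whenever $d_{G'}\le d_G$. So there is $\eta_0>0$ such that each such model either contains $\kappa_Y$ or has distance at least $2\eta_0$ from it. If $\|\hat\kappa-\kappa_Y\|\le\eta_n<\eta_0$, the sample and population procedures therefore select the same graphs. This event has probability tending to one because $\hat\kappa-\kappa_Y=O_P(n^{-1/2})$.
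\end{proof}

\subsection{Practical concerns}
Algorithm~\ref{alg:main} attains the optimal order, but it searches over all graphs. If each node has at most $J\geq1$ parents, the search can be avoided by using the larger order $K=2J+2$. No condition on siblings, bows or cycles is needed.

Assume $p>J$, and call a nonzero row vector \emph{sparse} if it has at most $J+1$ nonzero entries. For sparse $c$ and $S\subseteq V$ with $|S|=J+1$, let $T_S(c)$ be the matrix whose $(k,i)$ entry is the order $k$ cumulant $\cum(cY,\dots,cY,Y_i)$, for $2\le k\le K$ and $i\in S$. We regard its kernel as a space of row vectors supported on $S$, and we set $F(c)=\sum_S\ker T_S(c)$.

\begin{algo}[Bounded number of parents]\label{alg:poly}
The input is $J$ and $\kappa_Y$, with $K=2J+2$.
\begin{enumerate}
\item For each $S'\subseteq V$ of size $J+1$, view $\|c\|^2$ and the minors of all $T_S(c)$ as polynomials in $c\in\R^{S'}$. Compute a point in each connected component of each of their sign conditions. Let $\cC$ collect the nonzero points.
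\item For $c\in\cC$, compute $E(c)=\bigcap\{F(c'):c'\in\cC,\ c\in F(c')\}$, where an empty intersection is $\R^p$.
\item Start with an empty list and visit $c\in\cC$ in order of decreasing $\dim F(c)$. Append vectors from $E(c)$, keeping the list linearly independent, until its span contains $E(c)$.
\item Join two listed vectors, appended at $c$ and $c'$, by a bidirected edge unless $E(c)\subseteq F(c')$.
\item Order and rescale the vectors to form the rows of a matrix $I-\hat B$ with unit diagonal. Return $\hat B$ and the graph $\hat G$ given by its support and step 4.
\end{enumerate}
\end{algo}

We count as one operation an arithmetic operation, a comparison, or the extraction of a real root of a polynomial whose degree is bounded in terms of $J$.

\begin{theorem}\label{thm:poly}
Fix $J\ge1$, and let $G$ be any mixed graph with at most $J$ parents per node. For generic parameters, Algorithm~\ref{alg:poly} uses $p^{O(J^2)}$ operations and returns $(\hat G,\hat B)$ with $\cP(\hat G,\hat B)=\cP(G,B)$. If $G$ is acyclic without nested bows, then $G$ and $B$ themselves can be computed from the output in polynomial time.
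\end{theorem}

\section{Discovery with too few moments}
Neither threshold in Theorem~\ref{thm:main} can be lowered by any method. Below the threshold, a graph with bows can be confused with one that has no directed edges at all.

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $p\ge b+2$ and $\binom K2\le2b+2$. There are a graph $G$ of bow degree $b$ and a BAP $G_0\not\equiv G$ such that no function of the moments up to order $K$ decides correctly between them for almost all parameters of both models. If $\binom K2\le2b+1$, then $G$ can be taken acyclic. In either case, if $p\ge b+3$, then $G$ can also be taken without nested bows.
\end{theorem}
\begin{proof}
Let $S=\{3,\dots,b+2\}$. The graph $G_0$ has no directed edges and all bidirected edges, except that we omit those between $p$ and $S$ when $p\ge b+3$. To form $G$, delete $1\leftrightarrow2$ and add $1\to2$ together with $s\to1$ and $s\to2$ for $s\in S$. If $\binom K2=2b+2$, also add $2\to1$. Then $b(G)=b$. When $p\ge b+3$, we have $\Sib(s)=V\setminus\{p\}$ for $s\in S$, while $\Sib(1)=V\setminus\{2\}$ and $\Sib(2)=V\setminus\{1\}$, so no bow is nested. The bidirected parts are not isomorphic, so $G\not\equiv G_0$ by Lemma~\ref{lem:partner}.

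In $G_0$ every node lies below $1$ and $2$, so $\Lambda\in\cA_{G_0}$ for all $B\in\cB_G$. Hence every $Y$ generated by $G$ is Markov for $G_0$, and $\phi_G$ maps into $\cL_{G_0}$. Write $x=t_1$ and $y=t_2$. The quotient $\cL_{G_0}/\cL_G$ has as a basis the $\binom K2$ monomials
\begin{equation}\label{eq:list}
xy;\quad x^2y,\ xy^2;\quad x^3y,\ x^2y^2,\ xy^3;\quad\dots;\quad x^{K-1}y,\dots,xy^{K-1}.
\end{equation}
We show that $d\phi_G$ maps onto $\cL_{G_0}$ at $B=0$ and
\[
f=\frac{x^2}{2}+\frac{y^K}{K}+\sum_{s\in S}t_s\,g_s(x,y),
\]
for suitable $g_s$ with terms of degrees $1,\dots,K-1$. By \eqref{eq:diff}, the image contains $\cL_G$. Modulo $\cL_G$, the edge $1\to2$ contributes $xy$, the edge $2\to1$ (if present) contributes $xy^{K-1}$, and the edges out of $s$ contribute $xg_s$ and $yg_s$.

Any two consecutive monomials in \eqref{eq:list} equal $xg$ and $yg$ modulo $\cL_G$ for some $g$. For $x^{i+1}y^j$ and $x^iy^{j+1}$, take $g=x^iy^j$. For $xy^{k-1}$ and $x^ky$, take $g=y^{k-1}+x^k$. The edges between $1$ and $2$ leave at most $2b$ consecutive monomials to be covered, so $b$ such choices suffice.

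Thus $d\phi_G$ is generically onto $\cL_{G_0}$. By Lemma~\ref{lem:open}, $\phi_G$ is a submersion on a nonempty open set $O$ of parameters that are realized by distributions. Suppose a rule answers $G_0$ for all cumulant polynomials realized under $G_0$ outside a null set $Z\subset\cL_{G_0}$. All points of $\phi_G(O)$ are realized under $G_0$, and $O\cap\phi_G^{-1}(Z)$ is null. So the rule answers $G_0$ for almost every parameter of $G$ in $O$.
\end{proof}

Every graph on $p\ge2$ nodes has bow degree at most $p-2$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore settle the case in which nothing is assumed about the graph.

\begin{corollary}
Let $p\ge2$ and $K\ge3$. Generic moments up to order $K$ identify all mixed graphs on $p$ nodes up to equivalence if and only if $\binom K2\ge2p-1$. For acyclic mixed graphs the condition is $\binom K2\ge2p-2$.
\end{corollary}

\section{Discussion}
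Moment-based discovery under general confounding requires neither acyclicity nor the absence of bows. The necessary order grows like the square root of the bow degree in the worst case, and it is three for a typical graph. For acyclic graphs, exact recovery extends from BAPs to all graphs whose bows are not nested.

The guarantees are generic, the consistency is pointwise, and we have not studied finite-sample behavior. The thresholds are sharp for classes of graphs, so an individual graph may need fewer moments. Finally, Algorithm~\ref{alg:poly} uses an order linear in the number of parents, whereas the square root of that number is enough for identification. Whether the optimal order can be reached in polynomial time remains open.

\begin{thebibliography}{99}\small
\bibitem[Am\'endola et al.(2020)]{amendola} C. Am\'endola, P. Dettling, M. Drton, F. Onori, and J. Wu. Structure learning for cyclic linear causal models. arXiv:2006.05978, 2020.
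\bibitem[Basu et al.(2006)]{bpr} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem[Bochnak et al.(1998)]{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Boushehrian et al.(2026)]{boush} A. Boushehrian, S. Salehkaleybar, and N. Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.
\bibitem[Cai and Hara(2026)]{cai} M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.
\bibitem[Casarotti and Mella(2023)]{casarotti} A. Casarotti and M. Mella. From non-defectivity to identifiability. \emph{J. Eur. Math. Soc.}, 25, 2023.
\bibitem[Dai et al.(2026)]{dai} H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
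\bibitem[Drton et al.(2025)]{disjoint} M. Drton, M. Garrote-L\'opez, N. Nikov, E. Robeva, and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767, 2025.
\bibitem[Drton and Richardson(2008)]{binary} M. Drton and T. S. Richardson. Binary models for marginal independence. \emph{J. R. Stat. Soc. B}, 70:287--309, 2008.
\bibitem[Edmonds and Fulkerson(1965)]{edmonds} J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. \emph{J. Res. Nat. Bur. Standards}, 69B:147--153, 1965.
\bibitem[Garrote-L\'opez and Stephenson(2024)]{garrote} M. Garrote-L\'opez and M. Stephenson. Cumulant tensors in partitioned independent component analysis. arXiv:2402.10089, 2024.
\bibitem[Ghassami et al.(2020)]{ghassami} A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In \emph{ICML}, 2020.
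\bibitem[Hoyer et al.(2008)]{hoyer} P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Int. J. Approx. Reason.}, 49:362--378, 2008.
\bibitem[Khorasani et al.(2026)]{khorasani} S. Khorasani, A. Najar, S. Salehkaleybar, and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.
\bibitem[Lacerda et al.(2008)]{lacerda} G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In \emph{UAI}, 2008.
\bibitem[Liu et al.(2020)]{liu} Y. Liu, E. Robeva, and H. Wang. Learning linear non-Gaussian graphical models with multidirected edges. arXiv:2010.05306, 2020.
\bibitem[Mesters and Zwiernik(2022)]{mesters} G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668, 2022.
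\bibitem[Schkoda et al.(2024)]{schkoda} D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.
\bibitem[Shimizu et al.(2006)]{shimizu} S. Shimizu, P. O. Hoyer, A. Hyv\"arinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7:2003--2030, 2006.
\bibitem[Tramontano et al.(2024)]{tde} D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.
\bibitem[Wang and Drton(2023)]{wang} Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. \emph{J. Mach. Learn. Res.}, 24(271):1--61, 2023. arXiv:2007.11131.
\bibitem[Xu et al.(2026)]{xu} D. Xu, A. Hyv\"arinen, and S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.
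\end{thebibliography}

\appendix

\section{Proofs from Sections 1 and \ref{sec:equiv}}

\subsection{Proof of Lemma~\ref{lem:open}}
The variables of a disconnected monomial split into two nonempty separated sets, so the corresponding cumulant of a Markov vector is zero.

For the second claim we use a discrete construction in the spirit of \citet{binary}. Let $Z\subset\R$ consist of $K+1$ points with mean zero. By invertibility of Vandermonde matrices, signed measures of mass one on $Z^p$ correspond bijectively to their moments with multi-indices in $\{0,\dots,K\}^p\setminus\{0\}$. The moment--cumulant relations are triangular, so these measures also correspond, homeomorphically, to arbitrary arrays of cumulants with the same multi-indices.

Start from the uniform distribution, whose mixed cumulants vanish. Perturb the cumulants of the connected monomials of degrees $2,\dots,K$ and keep all others fixed. Every small perturbation gives a centered probability distribution. If $A$ and $C$ are separated, all cumulants in the array that are supported in $A\cup C$ and meet both sets remain zero. The corresponding moments therefore factorize. They determine the law on $Z^{A\cup C}$, so $\varepsilon_A$ and $\varepsilon_C$ are independent. \qed

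\subsection{Proof of Lemma~\ref{lem:sep}}
Suppose the supports are separated. A connected monomial either has a variable outside both supports or has all its variables in one of them. After substitution it is zero or a multiple of a pure power of $x$ or $y$.

If the supports share a node $s$, then $f=t_s^k$ gives the coefficient $km_s^{k-1}n_s\ne0$. If they are disjoint and $m_sn_r\ne0$ for some edge $s\leftrightarrow r$, then $f=t_s^{k-1}t_r$ gives $m_s^{k-1}n_r\ne0$. \qed

\subsection{Proof of Lemma~\ref{lem:partner}}
Condition (i) says that $M$ maps the Markov laws of $G$ onto those of $G'$. So (i) implies (ii) by Lemma~\ref{lem:open}, and (ii) implies (iii) because the action preserves degrees.

Assume (iii). Comparing dimensions gives $|E_\leftrightarrow|=|E'_\leftrightarrow|$. If $u\ne v$ are not siblings in $G'$, then by Lemma~\ref{lem:sep} with $k=2$, rows $u$ and $v$ of $M$ have supports that are separated in $G$. As $\det M\ne0$, there is a permutation $\pi$ with $M_{v,\pi(v)}\ne0$ for all $v$. It maps nonsibling pairs of $G'$ to nonsibling pairs of $G$, so by counting it is an isomorphism. Now let $M_{vs}\ne0$ and $r\notin\Sib(\pi(v))$. Then $\pi^{-1}(r)$ and $v$ are distinct nonsiblings in $G'$, so $r\notin\Sib(s)$. Hence $s\preceq\pi(v)$, which is (iv).

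Assume (iv). Moving row $v$ of $M$ to position $\pi(v)$ gives an invertible $N\in\cA_G$. Both $N$ and $N^{-1}$ preserve the Markov property for $G$, and $\pi$ is an isomorphism. This proves (i).

For the last claim, fix $\pi$. Condition (iv) is a system of affine linear equations in $B'$, with coefficients rational in $B$, and we also require $\det(I-B')\ne0$. For real $B$, a complex solution exists if and only if a real one does, since a polynomial that vanishes on a real affine space vanishes on its complexification. By Chevalley's theorem that projections of constructible sets are constructible, the complex $B$ admitting a solution for some $\pi$ form a constructible set. If this set contains a nonempty real open set, it is Zariski dense. It then contains the complement of a proper algebraic subset. \qed

\subsection{Proof of Lemma~\ref{lem:label} and Corollary~\ref{cor:exact}}
Distinct nodes that are comparable under $\preceq$ are siblings. Without nested bows, no directed edge joins them, so $\Lambda_{Q,Q}=I$ and $\Lambda_{Q^-,Q}=0$. The sets $Q^-$ and $Q\cup Q^-$ are closed downward. Hence $N_{Q^-,Q^-}$ and $N_{Q,Q}$ are invertible, and
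\[
\tilde\Lambda_{Q^-,V}=N_{Q^-,Q^-}\Lambda_{Q^-,V},\qquad
\tilde\Lambda_{Q,V}=N_{Q,Q}\Lambda_{Q,V}+N_{Q,Q^-}\Lambda_{Q^-,V}.
\]
It follows that $\tilde\Lambda$ and $\Lambda$ have the same labelings, and $C_Q=Q$ is one. In any labeling all blocks $\Lambda_{Q,C_Q}$ are invertible, so there is a permutation $\sigma$ with $\sigma(Q)=C_Q$ for all $Q$ and $\Lambda_{v,\sigma(v)}\ne0$ for all $v$. A nontrivial cycle of $\sigma$ would give a directed cycle in $G$. Thus $\sigma$ is the identity.

Since $D$ is closed downward, $\tilde\Lambda_{D,V}=N_{D,D}\Lambda_{D,V}$ with $N_{D,D}$ invertible. By acyclicity $\Lambda_{D,D}$ is invertible, so $(\tilde\Lambda_{D,D})^{-1}\tilde\Lambda_{D,V}=(\Lambda_{D,D})^{-1}\Lambda_{D,V}$. Row $v$ of $\Lambda_{D,D}$ is the $v$th unit vector, and hence so is row $v$ of its inverse. This proves the lemma.

For the corollary, take $\pi$ from Lemma~\ref{lem:partner}(iv), and let row $\pi(v)$ of $\tilde\Lambda$ be $\lambda'_v$. As $G'$ has no nested bows, $C_Q=\pi^{-1}(Q)$ is a labeling of $\tilde\Lambda$. By the lemma, $\pi$ preserves every twin class of $G$. It is therefore an automorphism of $(V,E_\leftrightarrow)$, which gives $E'_\leftrightarrow=E_\leftrightarrow$ and $M\in\cA_G$. Apply the lemma again with $N=M$. Then $\lambda_v$ is row $v$ of $(\Lambda'_{D,D})^{-1}\Lambda'_{D,V}$, and this row is $\lambda'_v$ because row $v$ of $\Lambda'_{D,D}$ is the $v$th unit vector. So $B=B'$. If $G\equiv G'$, taking first $B$ and then $B'$ generic gives $E_\to\subseteq E'_\to$ and $E'_\to\subseteq E_\to$. \qed

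\section{Proofs from Section \ref{sec:rigid}}

\subsection{Reduction to the bows}
Fix $B$ such that $\rank\alpha_B=\rho_G$ and no principal minor of $\Lambda^{-1}$ vanishes. Both conditions are generic, the second because it holds at $B=0$. Identify the image of $\alpha_B$ with the space $U$ of matrices obtained from $\dot B\Lambda^{-1}$ by setting to zero all entries $(v,s)$ with $s\preceq v$. To prove rigidity, we must find $f\in\cL_G$ such that
\begin{equation}\label{eq:goal}
A\longmapsto\partial_Af_{\ge3}\bmod\cL_G\quad\text{is injective on }U.
\end{equation}

The rows of $\dot B$ vary independently, so $U=\prod_vU_v$ is a product of spaces of rows, with $\dim U_v\le|\pa(v)|$. Let $U_v^0$ consist of the rows in $U_v$ that vanish on $\ns(v)$, and let $U^0=\prod_vU_v^0$. Put $C=\pa(v)\cap\ns(v)$. No $s\in\ns(v)$ satisfies $s\preceq v$, and $(\Lambda^{-1})_{C,C}$ is invertible. So $U_v$ projects onto $\R^C$, and
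\begin{equation}\label{eq:dim}
\dim U_v^0\le|\pa(v)|-|C|=|\pa(v)\cap\sib(v)| .
\end{equation}
If $\ns(v)=\emptyset$, then $U_v=0$. Thus $\dim U_v^0\le b(G)$ for all $v$. We also note that for $A\in U^0$,
\begin{equation}\label{eq:supp}
A_{vs}\ne0\quad\text{implies}\quad s\in\sib(v)\text{ and }s\not\preceq v .
\end{equation}

Call the monomial $t_vt_a^2$ \emph{reserved} if $a\in\ns(v)$. For the acyclic part of Lemma~\ref{lem:bows}, fix a topological order and reserve it only if, in addition, $a$ comes before $v$. In that case $A_{va}=0$ for all $A\in U$ when $a$ comes after $v$. Let $\Phi(A,f)$ list the coefficients in $\partial_Af$ of the unreserved disconnected monomials of degree at least three.

\emph{It suffices to find $f\in\cL_G$ for which $\Phi(\cdot,f)$ is injective on $U^0$.} To see this, replace such an $f$ by $f+\tau\sum_at_a^3/3$. This adds $\tau\sum_{v,a}A_{va}t_vt_a^2$ to $\partial_Af$ and does not change $\Phi(A,f)$ for $A\in U$. Divide the reserved coordinates of the map in \eqref{eq:goal} by $\tau$ and let $\tau\to\infty$. The limit sends $A$ to $\Phi(A,f)$ together with the entries $A_{va}$ for which $t_vt_a^2$ is reserved. Its kernel lies in $U^0$ and is therefore zero. Injectivity is an open condition, so \eqref{eq:goal} holds for large $\tau$.

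\subsection{Proof of Lemma~\ref{lem:bows}}
Write $b=b(G)$. If $b=0$, then $U^0=0$ and we are done. Otherwise the hypothesis forces $K\ge4$. We claim that
\begin{equation}\label{eq:claim}
\rank\Phi(A,\cdot)\ge b\,|S|\qquad\text{for every }A\in U^0\text{ whose set of nonzero rows is }S .
\end{equation}
For nonempty $S$, the matrices of this kind with norm one form a semialgebraic set of dimension less than $b|S|$. Given \eqref{eq:claim}, we apply (R3) to each $S$ and find that $\Phi(\cdot,f)$ is injective on $U^0$ for generic $f$. It remains to prove the claim, so fix $A$.

\textbf{Selecting pairs.} For each $u\in S$, pick $s(u)$ with $A_{u,s(u)}\ne0$. By \eqref{eq:supp}, we can also pick $a(u)\in\Sib(s(u))\setminus\Sib(u)$. Then $u\leftrightarrow s(u)\leftrightarrow a(u)$, while $u$ and $a(u)$ are distinct nonsiblings. We say that $u$ selects the pair $\{u,a(u)\}$. A selected pair is \emph{double} if both endpoints select it, and \emph{single} otherwise. With $n_1$ single and $n_2$ double pairs, we have $|S|=n_1+2n_2$. Distinct double pairs are disjoint, since each node selects only one pair.

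For a selected pair $e$, let $\Phi_e(f)$ be the part of $\Phi(A,f)$ that belongs to monomials in the two variables indexed by $e$. The operator $\partial_A$ replaces only one factor of a monomial. So $\Phi_e$ vanishes on every monomial that has degree at least two in the variables outside $e$.

\textbf{Equations from one pair.} Write $e=\{u,v\}$, where $u$ selects $e$. For a double pair in the acyclic case, let $u$ be the later node. Put $x=t_u$, $y=t_v$ and $s=s(u)$. Let $F_e\subseteq\cL_G$ be spanned by the monomials $t_sx^iy^j$ with $j\ge1$ and $3\le i+j\le K-1$, where $i\ge1$ if $e$ is single and $i\ge0$ if $e$ is double. For a double pair in the acyclic case, include $t_sxy$ as well.

For a double pair, $\dim F_e$ is $\binom K2-3$ in general and $\binom K2-2$ in the acyclic case. In both cases $\dim F_e\ge2b$ by hypothesis. For a single pair, $\dim F_e=\binom{K-1}2-1\ge b$, because $\binom K2-2\ge2b$ and
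\[
2\Big[\tbinom{K-1}2-1\Big]-\Big[\tbinom K2-2\Big]=\tfrac12(K-1)(K-4)\ge0 .
\]

The map $\Phi_e$ is injective on $F_e$. Indeed, let $t_sg(x,y)\in F_e$ be nonzero. Setting the variables outside $e$ to zero in $\partial_A(t_sg)$ leaves $(A_{us}x+A_{vs}y)\,g$. Take a term $x^iy^j$ of $g$ with $i$ maximal. Since $A_{us}\ne0$, the monomial $x^{i+1}y^j$ has a nonzero coefficient in this product. It is disconnected because $j\ge1$. It is also unreserved. Either its degree is at least four, or it is $x^2y$ in the acyclic case, where the only reserved monomial in $x$ and $y$ is $xy^2$.

\textbf{Combining the pairs.} If $e$ is single, each monomial spanning $F_e$ involves exactly the three nodes $s,u,v$. A map $\Phi_{e'}$ can be nonzero on it only if $e'\subset\{s,u,v\}$. This forces $e'=e$, which is the only nonsibling pair among these nodes. If $e$ is double, each monomial spanning $F_e$ has degree at least two in the variables of $e$. So $\Phi_{e'}$ vanishes on $F_e$ for every other double pair $e'$.

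Now suppose $\Phi(A,\sum_ef_e)=0$ with $f_e\in F_e$. For each double pair, the preceding paragraph gives $\Phi_e(f_e)=0$, so $f_e=0$. With these terms gone, it gives $\Phi_e(f_e)=0$ and $f_e=0$ for each single pair. Hence
\[
\rank\Phi(A,\cdot)\ge\sum_e\dim F_e\ge bn_1+2bn_2=b|S| ,
\]
which is \eqref{eq:claim}. \qed

\subsection{Proof of Lemma~\ref{lem:third}}
Take $f=\sum\theta_{\{s,a,c\}}t_st_at_c$, where the sum runs over the triangles of $(V,E_\leftrightarrow)$, and put $\theta=0$ on all other triples. Fix $v$. For an edge $a\leftrightarrow c$ inside $\ns(v)$, the monomial $t_vt_at_c$ is disconnected and unreserved. No triangle contains $v$ together with $a$ or $c$. So for $A\in U^0$, the coefficient of this monomial in $\partial_Af$ is
\begin{equation}\label{eq:tri}
\sum_{s\in\sib(v)}A_{vs}\,\theta_{\{s,a,c\}} ,
\end{equation}
which involves only row $v$ of $A$.

Different edges $a\leftrightarrow c$ give linear forms in disjoint sets of the variables $\theta$. If $A_{vs}\ne0$, the form is nonzero for every edge inside $\Sib(s)\setminus\Sib(v)$. By \eqref{eq:dim}, \eqref{eq:supp} and the hypothesis, the forms \eqref{eq:tri} thus have rank at least $\dim U_v^0$ for every nonzero row in $U_v^0$. Apply (R3) to the unit sphere of $U_v^0$. For generic $\theta$, no nonzero row makes all of \eqref{eq:tri} vanish. A generic $\theta$ has this property for all $v$ at once, and then $\Phi(\cdot,f)$ is injective on $U^0$. \qed

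\section{Proof of Theorem~\ref{thm:poly}}
For a nonzero row vector $c$, let $R(c)$ be the support of $c\Lambda^{-1}$. It indexes the errors that appear in $cY$.

\textbf{The spaces $F(c)$.} Fix $B$. The pairs $(c,a)$ of sparse unit vectors for which $R(c)$ and $R(a)$ are not separated form a semialgebraic set of dimension at most $2J$. For such a pair, Lemma~\ref{lem:sep} shows that the cumulants $\cum(cY,\dots,cY,aY)$ of orders $2,\dots,K$ are nonzero linear forms in different homogeneous parts of $f$. They have rank $K-1=2J+1$. By (R3), for generic $f$ there is no such pair for which they all vanish. The exceptional set of $(B,f)$ is semialgebraic with null fibers, so it lies in a proper algebraic subset.

We may thus assume that, for sparse $c$ and $a$, these cumulants all vanish exactly when $R(c)$ and $R(a)$ are separated. Each $\lambda_s$ is sparse and has $R(\lambda_s)=\{s\}$. It follows that
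\begin{equation}\label{eq:F}
F(c)=\spn\{\lambda_s:s\notin\Sib(R(c))\},\qquad \ker T_S(c)=F(c)\cap\R^S .
\end{equation}

\textbf{Steps 1 and 2.} On a connected component from step 1 other than $\{0\}$, each $T_S(c)$ has constant rank, so its kernel varies continuously. By \eqref{eq:F} the kernel takes finitely many values, so it is constant. Hence, for every $v$, some $c\in\cC$ has $F(c)=F(\lambda_v)$, that is, $\Sib(R(c))=\Sib(v)$. We claim that
\begin{equation}\label{eq:E}
E(c)=\spn\{\lambda_s:\Sib(s)\subseteq\Sib(R(c))\}.
\end{equation}
Every space in the intersection defining $E(c)$ is spanned by rows of $\Lambda$, so it is enough to test these rows. If $c\in F(c')$, then $R(c')$ misses $\Sib(R(c))$, and $F(c')$ contains every $\lambda_s$ listed in \eqref{eq:E}. If instead some $u$ lies in $\Sib(s)\setminus\Sib(R(c))$, then $F(\lambda_u)$ occurs in the intersection and does not contain $\lambda_s$. This proves \eqref{eq:E}.

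\textbf{Steps 3 to 5.} The points are visited in order of increasing $|\Sib(R(c))|$. When $c$ is reached, the current span is spanned by the rows of a union of twin classes, and it contains every $\lambda_s$ with $|\Sib(s)|<|\Sib(R(c))|$. So if anything is appended at $c$, then $\Sib(R(c))=\Sib(v)$ for the nodes $v$ of one new twin class $Q$. In that case $F(c)=F(\lambda_v)$ and $E(c)=\spn\{\lambda_s:s\preceq v\}$, and exactly $|Q|$ vectors are appended. For the analysis, index them by $Q$ in any order. Every twin class is eventually reached, so the list forms a matrix $\tilde\Lambda=N\Lambda$ with $N\in\cA_G$ invertible.

By \eqref{eq:F}, $\spn\{\lambda_s:s\preceq v\}\subseteq F(\lambda_u)$ if and only if $u\notin\Sib(v)$. Thus step 4 reproduces $E_\leftrightarrow$ under this indexing. Since $\det\tilde\Lambda\ne0$, a bipartite matching provides the order needed in step 5. Lemma~\ref{lem:partner}(iv) then gives $\cP(\hat G,\hat B)=\cP(G,B)$.

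\textbf{Running time.} Given $m$ polynomials of degree at most $d$ in $k$ variables, a point in each connected component of each sign condition can be computed with $m^{k+1}d^{O(k)}$ operations. Each point is a rational function of a real root of a univariate polynomial of degree $d^{O(k)}$ \citep[Chapter 13]{bpr}. In step 1 we have $k=J+1$ and $m=O(p^{J+1})$, with $d$ bounded in terms of $J$, and there are at most $p^{J+1}$ sets $S'$. So both $|\cC|$ and the cost of this step are $p^{O(J^2)}$. The other steps are polynomial in $|\cC|$ and $p^{J+1}$.

\textbf{Exact recovery.} Suppose $G$ is acyclic without nested bows. The twin classes $Q$ of rows and the sets $Q^-$ can be read from the graph in step 4. For each $Q$, call a set $C$ of columns independent if $\tilde\Lambda_{Q^-,C}=0$ and $\tilde\Lambda_{Q,C}$ has full column rank. This defines a matroid of rank at most $|Q|$. Since $\sum_Q|Q|=p$, a labeling is the same as a partition of the columns into one independent set from each matroid. The matroid partition algorithm finds such a partition, when one exists, with polynomially many independence tests \citep{edmonds}.

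By Lemma~\ref{lem:label}, the partition exists and equals $C_Q=Q$. It therefore tells us which nodes belong to each class of rows, and this determines $E_\leftrightarrow$. Any order of the rows within the classes keeps $N$ in $\cA_G$, so the formula in Lemma~\ref{lem:label} gives every $\lambda_v$. This determines $B$, whose support is generically $E_\to$. \qed

\end{document}
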